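# One washout identifies cross-world frailty dependence and the feasible-infection causal effect

Claude

*Autonomous unpublished manuscript*

## Abstract

The feasible-infection causal effect (FICE) compares two antibiotics among patients who would be infected or would survive under both. Its frailty-based identification requires no unmeasured confounding, a parametric frailty law, and a cross-world correlation chosen by the analyst. We show that records of later prescriptions can replace all three requirements. We leave the joint frailty law unspecified, let the frailties drive prescribing, and allow arbitrary carry-over from treatment changes during the preceding $\ell$ time units. If follow-up is no longer than $\ell$, every compactly supported frailty law fits the data, and the sign of the FICE can be undetermined. If follow-up is longer than $\ell$, a generic and observable rank condition identifies the joint frailty density, all baseline hazards and the FICE. This requires no randomization, instrument or covariate, and only a bounded number of treatment changes. For bounded frailties and smooth hazards, we give a consistent estimator, whose rate is nearly parametric when later prescribing is unconfounded.

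## 1 Introduction

Choosing an antibiotic involves a trade-off. A broad-spectrum *Watch* drug may clear the current infection more reliably than a narrow-spectrum *Access* drug, but may also promote a resistant infection later. This cost is hard to measure, since patients who die cannot become infected, and the drugs may affect mortality differently.

Zehavi et al. (2025) addressed the problem with the FICE, the effect among patients who would not die infection-free under either drug. In their hospital data, bounds on the FICE contained zero. They obtained a positive effect from a frailty model due to Nevo and Gorfine (2022), in which a patient's hazards are multiplied by $\gamma_0$ under Access and by $\gamma_1$ under Watch. That analysis assumes exchangeability and a Gamma law, and treats $\rho=\operatorname{Corr}(\gamma_0,\gamma_1)$ as an unidentifiable sensitivity parameter. The authors left two problems open: accommodating repeated antibiotic use, and attaining full identification.

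We show that solving the first problem solves the second. A patient who receives both drugs is exposed to both frailties. The obstacle is that earlier treatment predicts later events for two reasons: it has lasting effects, and it selects patients according to their frailty. With unrestricted carry-over, these explanations cannot be separated. We prove that one washout, meaning one gap between treatment changes that outlasts the carry-over, generically separates them completely. This remains true when the treatment changes are themselves driven by unobserved frailties.

Section 2 recalls the motivating study. Section 3 defines the model and reviews related work. Section 4 presents the identification results, Section 5 treats estimation, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Motivating study

Zehavi et al. (2025) compared amoxicillin-clavulanate (Access) with cefuroxime (Watch), using hospital records from 2015 to 2022. Treatment was the first of these drugs that a patient received. The outcome was a ceftazidime-resistant infection within a year, and the target population consisted of patients who started on Access.

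Three features of the study guide our model. Sicker patients tended to receive Watch, so prescribing may also reflect unrecorded risk. The records include antibiotic treatments over a period much longer than the outcome window. Finally, that window was chosen because the association between antibiotic use and resistance fades within a year (Baraz et al., 2023). This suggests carry-over of unknown form but limited duration.

## 3 Setup and causal estimands

### 3.1 Notations

Consider patients who start on Access and are followed over $[0,\tau]$, with $\tau\ge1$. Patients who start on Watch can be treated symmetrically. We condition on any baseline covariates and suppress them, so the frailty law may depend on them freely.

A patient's current drug is the one most recently prescribed. The possible events are a switch to the other drug ($S$), a resistant infection ($I$), and death ($D$). We stop the record at the first infection or death, since later events do not enter the FICE. A *history* is a point
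$$h=(s_1,\dots,s_k,t)\in\Delta_k=\{0\le s_1\le\dots\le s_k\le t\le\tau\}.$$
It describes a patient who switched at $s_1,\dots,s_k$ and had no other event by time $t$.

Each patient has a frailty vector $\zeta\in(0,\infty)^d$ with law $\mu$. Each coordinate belongs to one drug and multiplies at least one of that drug's three intensities. Let $j(k,e)$ be the coordinate that acts on event $e$ after $k$ switches. It depends on $k$ only through the current drug. If the event carries no frailty, we put $j(k,e)=0$ and $\zeta_0=1$. The main specifications are as follows, where $a=0,1$ denotes the current drug.

| Specification | $d$ | Infection | Death | Switch |
|---|---|---|---|---|
| Frailties of Zehavi et al. | 2 | $\gamma_a$ | $\gamma_a$ | none |
| Confounded prescribing | 4 | $\gamma_a$ | $\gamma_a$ | $\eta_a$ |
| Event-specific frailties | 6 | $\gamma_a$ | $\gamma'_a$ | $\eta_a$ |

We fix a specification and allow at most $N$ switches, where $N\ge 2d+2$ is arbitrary.

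### 3.2 Model and estimands

Under regime $0$, the patient starts on Access. Under regime $1$, the patient is switched to Watch at time zero. Subsequent prescribing either runs its natural course, as in Zehavi et al. (2025), or is prevented. Our results apply to both versions.

**Assumption 1 (Frailty).**

(i) Given $\zeta$, the intensity of event $e$ at $h\in\Delta_k$ is $\zeta_{j(k,e)}b_e(h)$. The baselines $b_e$ are positive and continuously differentiable on $\Delta_k$, except that $b_S=0$ on $\Delta_N$.

(ii) The law $\mu$ has unit means and finite moments of all orders.

(iii) Given $\zeta$, the potential trajectories under the two regimes are independent. Events not set by the regime follow the intensities in (i).

A *model* is a pair $(\mu,b)$. Let $F_a(t\mid\zeta)$ be the probability of infection by time $t$ under regime $a$. Let $\Psi_a(\zeta)$ be the probability of avoiding infection-free death during the first year. Both are determined by $b$. As in Proposition 3 of Zehavi et al. (2025), part (iii) gives
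$$
\mathrm{FICE}(t)=\frac{\int\{F_1(t\mid\zeta)\Psi_0(\zeta)-F_0(t\mid\zeta)\Psi_1(\zeta)\}\,d\mu}{\int\Psi_0(\zeta)\Psi_1(\zeta)\,d\mu},\qquad t\le1. \tag{1}
$$

To describe the observed law, let $\Lambda_j(h)$ be the integral along $h$ of all baselines that carry $\zeta_j$, and write $\Lambda=(\Lambda_1,\dots,\Lambda_d)$. Define
$$
w_k(\zeta)=\prod_{i=0}^{k-1}\zeta_{j(i,S)},\qquad L_k(z)=\int w_k(\zeta)e^{-\langle z,\zeta\rangle}d\mu,\qquad K_k=\log L_k .
$$
The posterior law of $\zeta$ given $h\in\Delta_k$ is $\Pi_h\propto w_k e^{-\langle\Lambda(h),\zeta\rangle}\mu$. Its mean and covariance are $m_k=-\nabla K_k$ and $\Sigma_k=\nabla^2K_k$, evaluated at $\Lambda(h)$. Put $m_{k,0}=1$.

Integrating out $\zeta$ gives the density of a history and the observed hazards:
$$
p(h)=g(h)L_k(\Lambda(h)),\qquad \lambda_e(h)=b_e(h)\,m_{k,j(k,e)}(\Lambda(h)), \tag{2}
$$
where $g(h)=e^{-\Lambda_0(h)}\prod_{i=1}^k b_S(s_1,\dots,s_i)$. These functions are continuous, so the observed law determines them on all of $\Delta_k$.

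### 3.3 Existing approaches

Frailty approaches to principal stratification either equate the two frailties (Comment et al., 2025) or vary their correlation (Nevo and Gorfine, 2022; Ohnishi et al., 2025). Other recent work derives sharp bounds within sensitivity models (Chen et al., 2026; Ohnishi, 2026).

The closest identification results concern duration models. Elbers and Ridder (1982) identify a scalar frailty from a proportional covariate effect. Honoré (1993) uses repeated spells, and Evdokimov (2011) extends that approach to nonseparable heterogeneity. Brinch (2007) identifies a scalar frailty by comparing exogenous covariate paths that differ in the past and agree in the present. We build on the same comparison. Abbring and van den Berg (2003) allow dependent frailties for treatment and outcome, using covariates or repeated spells. Hu and Shum (2012) identify Markov models with latent states under injectivity and normalization conditions.

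Here the frailty is multivariate, the outcome occurs only once, and the treatment path is endogenous. The baselines may depend arbitrarily on time, on the number of past switches, and on recent treatment.

## 4 Identification of the FICE

Our only restriction on carry-over concerns its duration.

**Assumption 2 (Memory of length $\ell$).** Each $b_e(s_1,\dots,s_k,t)$ depends only on $k$, on $t$, and on the switch times that lie in $[t-\ell,t]$.

Thus the *number* of past courses may matter forever, while their *timing* eventually stops mattering. An upper bound on the memory suffices.

### 4.1 Non-identification without a washout

When $\tau\le\ell$, Assumption 2 is vacuous.

**Proposition 1.** *Let $\tau\le\ell$. Take any positive, continuously differentiable observed hazards, and any law $\mu$ with unit means and compact support in $(0,\infty)^d$. Some model with frailty law $\mu$ generates these hazards. Moreover, there is an observed law compatible with both signs of $\mathrm{FICE}(1)$, even when $d=2$.*

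The first assertion is a version of the ambiguity between heterogeneity and contagion (Feller, 1943). Liu (2026) and Deng et al. (2026) give related statements for a scalar frailty.

### 4.2 Identification from one washout

A *washout* is a gap longer than $\ell$ between consecutive switches. Given a history with a washout, let $u$ consist of $d$ switch times before it, and let $v$ consist of $d$ switch times after it.

**Assumption 3 (Dependence across a washout).** For some $k\le N-2$, some interior history $h^*\in\Delta_k$ with a washout, and some such $u$ and $v$, the matrix $\partial^2\log p/\partial u\,\partial v^\top$ is nonsingular at $h^*$.

This condition involves only the observed law. Appendix B shows that
$$
\frac{\partial^2\log p}{\partial u\,\partial v^\top}=(D_u\Lambda)^\top\,\Sigma_k\,(D_v\Lambda). \tag{3}
$$
For example, suppose $d=2$, the baselines depend only on time and the current drug, and $\mu$ has a density. Two Watch courses separated by a washout then suffice, provided that the ratio of the drugs' total baseline hazards of infection and death differs between the start and end of each course. More generally, the condition is generic.

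**Proposition 2.** *Let $\tau>\ell$. Take any model satisfying Assumptions 1 and 2 whose frailty law is not carried by an affine hyperplane. For $j=1,\dots,d$, add $\epsilon e^{jt}$ to every baseline that carries $\zeta_j$, keeping $b_S=0$ on $\Delta_N$. Then Assumption 3 holds for all but finitely many $\epsilon\ge0$.*

We can now state the main result.

**Theorem 1.** *Suppose two models satisfy Assumptions 1 and 2 and generate the same observed law, which satisfies Assumption 3. Suppose also that one of the following holds:*

*(a) neither frailty law gives positive mass to an affine hyperplane, as is the case when both have densities;*

*(b) at least one of the frailty laws has compact support in $(0,\infty)^d$.*

*Then the models coincide. In particular, they have the same $\rho$, the same joint law of the potential trajectories, and the same $\mathrm{FICE}(t)$ for every $t\le1$.*

Case (a) identifies a Gamma or log-normal frailty density among all densities allowed by Assumption 1. Case (b) identifies a compactly supported law, such as a finite mixture, among all laws allowed by that assumption. Together with Propositions 1 and 2, the theorem shows that $\tau>\ell$ is the exact follow-up threshold for generic identification of the model.

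The proof has two parts. Across a washout, the past predicts the future only through $\zeta$. This yields a functional equation, which we solve to recover the posterior $\Pi_{h^*}$ up to scale. We then run the filtering equation backward along $h^*$ to recover $\mu$, which includes the patients who died or were infected earlier.

### 4.3 Arbitrary frailty laws with two washouts

Assumption 3 excludes degenerate laws, such as those with $\gamma_0=\gamma_1$. A second washout covers these laws and removes conditions (a) and (b).

**Theorem 2.** *Fix an interior history $h^*\in\Delta_k$, $k\le N-2$, with two washouts. Let $u_1,u_2,u_3$ be groups of $d$ switch times lying before, between and after the washouts. Among models satisfying Assumptions 1 and 2 for which all three matrices $D_{u_i}\Lambda(h^*)$ are nonsingular, the observed law determines the model.*

## 5 Estimation

Suppose we observe $n$ independent records from one covariate stratum. Fix constants $C_0>1,C_1,C_2,\dots$. Let $\mathcal M$ consist of the models satisfying Assumptions 1 and 2 such that:

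- $\mu$ is carried by $[1/C_0,C_0]^d$;
- the nonzero baselines take values in $[1/C_0,C_0]$;
- their derivatives of order $\nu$ are bounded by $C_\nu$, for every $\nu\ge1$.

On $\Delta_k$, the function $q_e=p\lambda_e$ is the sub-density of $k$ switches followed by event $e$. Measure the distance between two observed laws by
$$
\max_{k,e}\ \sup_{R}\Big|\int_{R\cap\Delta_k}(q_e-\tilde q_e)\Big|, \tag{4}
$$
where $R$ ranges over axis-parallel boxes. The integrals are probabilities, so (4) also defines a distance to the empirical law. Let $(\hat\mu,\hat b)\in\mathcal M$ minimize that distance to within $1/n$, and estimate the FICE by substitution in (1).

**Theorem 3.** *Suppose the true model belongs to $\mathcal M$ and satisfies Assumption 3. Let*
$$E_n=|\hat\rho-\rho|+\max_e\|\hat b_e-b_e\|_\infty+\sup_{t\le1}|\widehat{\mathrm{FICE}}(t)-\mathrm{FICE}(t)|.$$

*(a) If switching carries no frailty, then $E_n=O_P(n^{-1/2+\kappa})$ for every $\kappa>0$.*

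*(b) In general, $E_n=O_P(n^{-c/\log\log n})$ for some $c>0$.*

The rate in (b) is faster than every negative power of $\log n$. It is slower than (a) because, under confounding, frequent switchers must be reweighted to represent all patients. We do not claim that it is optimal.

## 6 Discussion

The correlation $\rho$ cannot be learned from baseline treatment alone. Once later prescriptions are recorded and follow-up outlasts carry-over, it is generically determined by the observed law. The shape of the frailty distribution and its dependence with prescribing are determined as well.

Substantive assumptions remain. Frailties are multiplicative and constant in time, so confounding by an unrecorded acute deterioration is not covered. Assumption 1(iii) is inherited from the original analysis and is untestable. It is needed for the FICE, although not for $\mu$, $b$ or $\rho$. Assumption 2 concerns individual intensities, including those of death and prescribing, and the fading association with resistance only suggests it.

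The histories used for identification may be rare, and weak dependence across a washout will make estimates imprecise. We have not analyzed patient data. Practical computation and confidence intervals are left for future work.

# Appendix

Tildes denote quantities of a second model. To *rescale* a model is to multiply each frailty by a positive constant and divide the corresponding baselines by it. This preserves the observed law, although it changes the frailty means.

## A The filtering equation

Let $h_s$ be the part of a history up to time $s$, and let $k(s)$ be its number of switches. Let $\lambda^{(j)}$ be the sum of the observed hazards that currently carry $\zeta_j$. By (2), between switches the continuous function $z(s)=\Lambda(h_s)$ solves
$$
z_j'(s)=\frac{\lambda^{(j)}(h_s)}{m_{k(s),j}(z(s))},\qquad j=1,\dots,d, \tag{A.1}
$$
and $z(0)=0$.

**Lemma A1.** *Suppose two models satisfying Assumption 1 have the same observed law. If their posteriors at one history $h$ agree after a rescaling, then the models coincide.*

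*Proof.* Rescale the second model so that $\tilde\Pi_h=\Pi_h$. Since $w_k>0$,
$$\tilde\mu\propto e^{-\langle\xi,\zeta\rangle}\mu,\qquad \xi=\Lambda(h)-\tilde\Lambda(h).$$
Hence $\tilde m_i(z)=m_i(z+\xi)$ for every $i$. Both $\Lambda(h_s)$ and $\tilde\Lambda(h_s)+\xi$ therefore solve (A.1), and they agree at the end of $h$.

Both solutions stay in the convex set $\{\theta\xi+z:0\le\theta\le1,\ z\ge0\}$. On this set, the exponential in the definition of $L_i$ is bounded by $1+e^{-\langle\xi,\zeta\rangle}$. Since $\mu$ and $\tilde\mu$ have all moments, each $1/m_{i,j}$ is Lipschitz on compact convex subsets.

Gronwall's inequality, applied backward on each interval between switches, shows that the solutions agree at time zero. Thus $\xi=0$ and $\tilde\mu=\mu$. The unit means force the rescaling to be trivial.

Forward uniqueness in (A.1) now gives $\tilde\Lambda=\Lambda$ along every history, and (2) gives $\tilde b=b$. ∎

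**Proof of Proposition 1.** For a compactly supported $\mu$, each $1/m_{k,j}$ is smooth, bounded and Lipschitz on $\mathbb R^d$. Hence (A.1), started at zero, has a unique solution along every history. Its terminal value $z(h)$ is continuously differentiable in $h$. Define
$$b_e(h)=\lambda_e(h)/m_{k,j(k,e)}(z(h)).$$
Then $\Lambda=z$, so this model has the prescribed observed hazards by (2).

For the second assertion, take $d=2$ and observed hazards that are constant on each drug. On Access, let the total hazard of infection and death be $\log2$, one quarter of it due to infection. On Watch, let it be $\log(3/2)$, one half of it due to infection. Use the frailty density
$$1+4\theta(\gamma_0-1)(\gamma_1-1)\quad\text{on }[1/2,3/2]^2,\qquad \theta=\pm1/2.$$

With later switching prevented, the one-year event-free probabilities are $1/2$ and $2/3$. Given the frailties they equal $e^{-A_a\gamma_a}$, for some constants $A_a>0$. The probability of being event-free under both regimes is therefore
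$$J=\tfrac13+4\theta\prod_{a=0}^1\int_{1/2}^{3/2}(\gamma-1)e^{-A_a\gamma}d\gamma .$$
Both integrals are negative, so $J-1/3$ has the sign of $\theta$. The numerator of (1) at $t=1$ equals
$$\tfrac12(\tfrac12-J)-\tfrac14(\tfrac23-J)=\tfrac14(\tfrac13-J),$$
which takes both signs. Under natural prescribing, this numerator changes by at most a constant times the switching rate. A small rate therefore gives the same conclusion. ∎

## B Identification from one washout

### B.1 Factorization

Vary $u$ and $v$ near their values in $h^*$, keeping the other coordinates fixed. Choose a time inside the washout that is more than $\ell$ after its start. Before this time, the baselines along the history do not depend on $v$. After it, they do not depend on $u$, by Assumption 2. Consequently,
$$
\Lambda(h)=\Lambda^1(u)+\Lambda^2(v),\qquad g(h)=g^1(u)g^2(v). \tag{A.2}
$$
Differentiating (2) once in $u$ and once in $v$ gives (3).

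**Proof of Proposition 2.** Take an interior history with $2d$ switches and a washout after the $d$th. The matrix $\Sigma_k$ is positive definite for every $\epsilon$.

Each Jacobian in (3) has the form $J_0+\epsilon G$. Up to nonzero row and column factors, $G$ has entries $e^{js_i}$. This is a Vandermonde matrix with distinct positive nodes, so it is nonsingular. Each Jacobian determinant is thus a polynomial of degree $d$ in $\epsilon$, and has finitely many zeros. ∎

### B.2 A lemma on Laplace transforms

Let $L$ be the Laplace transform of a nonzero finite measure $\sigma$ on $(0,\infty)^d$. Fix a coordinate $j$ and an open box $Z\subset(0,\infty)^d$. Let $\mathcal Y$ be the space of functions $f$ on the $j$th side of $Z$ for which
$$f(z_j)\,\partial_jL(z)\in\operatorname{span}\{L,\partial_1L,\dots,\partial_dL\}\quad\text{on }Z.$$
This space contains the constants. Its elements are analytic, since $\partial_jL<0$.

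**Lemma A2.**

*(i) We have $\dim\mathcal Y\le2$. If $f$ and $f'$ both belong to $\mathcal Y$, then $f$ is affine or has the form $c_1+c_2e^{\alpha z_j}$ with $\alpha\ne0$.*

*(ii) If $\sigma$ gives no mass to any affine hyperplane, then $e^{\alpha z_j}\notin\mathcal Y$ for $\alpha\neq0$.*

*(iii) If $\sigma$ has compact support in $(0,\infty)^d$, then $\mathcal Y$ contains neither $z_j$ nor $e^{\alpha z_j}$ with $\alpha\ne0$.*

*Proof.* (i) Let $f_1,f_2\in\mathcal Y$. After subtracting constants from them, we have $f_i\partial_jL=P_iL$, where $P_i$ is a linear combination of the identity and the derivatives other than $\partial_j$. These operators commute with one another, with $\partial_j$, and with multiplication by functions of $z_j$. Therefore
$$f_1\partial_j(f_2\partial_jL)=P_2P_1L=P_1P_2L=f_2\partial_j(f_1\partial_jL).$$
It follows that $f_1f_2'-f_2f_1'=0$. Analytic functions with zero Wronskian are linearly dependent, so $\mathcal Y$ has dimension at most one modulo constants.

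If $f$ is nonconstant and $f,f'\in\mathcal Y$, then $f'=\alpha f+\beta$ for real constants $\alpha,\beta$. This gives the stated forms.

(ii) Suppose $e^{\alpha z_j}\in\mathcal Y$. By uniqueness of Laplace transforms, translating the measure $\zeta_j\sigma$ by $-\alpha$ in coordinate $j$ gives $P\sigma$, for some affine function $P\not\equiv0$. Let $a\ge0$ be the essential infimum of $\zeta_j$ under $\sigma$.

If $\alpha>0$, the translated measure gives positive mass to $\{\zeta_j<a\}$, whereas $P\sigma$ vanishes there.

If $\alpha<0$, the translated measure vanishes on $\{\zeta_j<a+|\alpha|\}$, a set of positive $\sigma$-mass. Thus $\sigma\{P=0\}>0$, contrary to the hypothesis.

(iii) Here $L$ is entire. For either candidate $f$, the defining identity extends to $\mathbb R^d$. Dividing it by $L$ shows that $f(z_j)m_j(z)$ is an affine function of $m(z)=-\nabla\log L(z)$. The vector $m$ is bounded, and $m_j$ is bounded away from zero. Hence $f$ is bounded on $\mathbb R$, a contradiction. ∎

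### B.3 Proof of Theorem 1

**Step 1: functional equations.** Equation (3) holds in both models. By Assumption 3, the maps $\Lambda^1,\Lambda^2,\tilde\Lambda^1,\tilde\Lambda^2$ are local diffeomorphisms, and neither frailty law is carried by a hyperplane. All posterior covariance matrices are therefore positive definite.

Use $x=\Lambda^1(u)$ and $y=\Lambda^2(v)$ as coordinates, on small boxes around their values $x^*,y^*$ at $h^*$. Write $\tilde\Lambda^1=\phi(x)$ and $\tilde\Lambda^2=\psi(y)$.

Along with $h$, consider the history $h^+=(s_1,\dots,s_k,t,t)\in\Delta_{k+1}$, which ends with an additional switch. It satisfies $\Lambda(h^+)=\Lambda(h)$ and $g(h^+)=g(h)b_S(h)$. The baselines at $h$ and $h^+$ depend on $y$ but not on $x$.

Equating the two models' densities at $h$ and at $h^+$ gives
$$
\tilde K_r(\phi(x)+\psi(y))=K_r(x+y)+A(x)+B_r(y),\qquad r=k,k+1, \tag{A.3}
$$
where
$$A=\log(g^1/\tilde g^1),\qquad B_k=\log(g^2/\tilde g^2),\qquad B_{k+1}=B_k+\log\{b_S(h)/\tilde b_S(h)\}.$$

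Each coordinate $j$ belongs to the current drug at exactly one of $h$ and $h^+$. Let $r(j)\in\{k,k+1\}$ be the corresponding number of switches. Equating an observed hazard that carries $\zeta_j$ gives
$$
\partial_j\tilde K_{r(j)}(\phi(x)+\psi(y))=Y_j(y)\,\partial_jK_{r(j)}(x+y), \tag{A.4}
$$
where $Y_j=b_e/\tilde b_e$ is positive and continuously differentiable. A baseline without frailty equals its observed hazard, so we put $Y_0=1$. Then
$$
B_{k+1}=B_k+\log Y_{j(k,S)}. \tag{A.5}
$$

**Step 2: the map $\psi$ acts coordinatewise.** Differentiate (A.3) in $y$. With $M(y)=(D\psi(y)^\top)^{-1}$, we obtain
$$\nabla\tilde K_r=M(y)\{\nabla K_r(x+y)+\nabla B_r(y)\}.$$
For fixed $y$, the vector $\nabla K_r(x+y)$ ranges over an open set as $x$ varies. Comparison with (A.4) shows that row $j$ of $M$ is $Y_j$ times the $j$th unit vector, and that $(M\nabla B_{r(j)})_j=0$. Thus
$$
D\psi=\operatorname{diag}(1/Y_1,\dots,1/Y_d),\qquad \partial_jB_{r(j)}=0. \tag{A.6}
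$$
In particular, $\psi_j$ and $Y_j$ depend only on $y_j$.

**Step 3: each $Y_j$ is constant near $y_j^*$.** Fix $j$ and put $L=L_{r(j)}$. Differentiate (A.3) in $x$, solve for $\partial_j\tilde K_{r(j)}$, and substitute (A.4). With $z=x+y$, this gives
$$
Y_j(z_j-x_j)\,\partial_jL(z)=\langle V(x),\nabla L(z)\rangle+V_0(x)L(z), \tag{A.7}
$$
where $V$ is row $j$ of $(D\phi^\top)^{-1}$ and $V_0=\langle V,\nabla A\rangle$. The identity holds for all $z$ in a small fixed box $Z$ and all $x$ near $x^*$.

Hence $f(z_j)=Y_j(z_j-x_j^*)$ and its small translates belong to the space $\mathcal Y$ for $\sigma=w_{r(j)}\mu$. Since $\mathcal Y$ is finite-dimensional, taking limits of difference quotients gives $f'\in\mathcal Y$. By Lemma A2(i), $f$ is affine or is a constant plus an exponential.

In case (b), label the models so that $\mu$ has compact support. Lemma A2(iii) shows that $f$ is constant.

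In case (a), Lemma A2(ii) shows that $f$ is affine. Suppose its slope is $\beta\ne0$. Since $\psi_j'=1/Y_j$, we have $dY_j/d\psi_j=\beta Y_j$, and so $1/Y_j=ce^{-\beta\psi_j}$ with $c>0$. Now interchange the models. This replaces $y$ by $\psi(y)$ and $Y_j$ by $1/Y_j$. The resulting version of (A.7) places $e^{-\beta z_j}$ in the second model's space $\tilde{\mathcal Y}$, contradicting Lemma A2(ii). Again $f$ is constant.

**Step 4: the posterior.** Near $y^*$, (A.6) now gives $\psi(y)=\psi(y^*)+Q(y-y^*)$, where $Q$ is a constant positive diagonal matrix. By (A.5), $\nabla B_k=\nabla B_{k+1}$, so (A.6) also gives $\nabla B_k=0$. Setting $x=x^*$ in (A.3) yields
$$
\int e^{-\langle z,Q\zeta\rangle}d\tilde\Pi_{h^*}=\int e^{-\langle z,\zeta\rangle}d\Pi_{h^*} \tag{A.8}
$$
for all $z$ near zero. The posteriors therefore agree after a rescaling. Lemma A1 shows that the models coincide, and Assumption 1(iii) gives the remaining assertions. ∎

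## C Identification from two washouts

**Proof of Theorem 2.** Consider two models in the stated class with the same observed law. Let $H$ be the affine hull of the support of $\mu$, and let $W$ be its direction space. Every $\Sigma_r$ has range $W$. Hence $m_r(\Lambda)$ ranges over a relatively open subset of $H$ when any one group $u_i$ varies. The analogous statement holds for the second model.

As in (A.2) and (A.3), we have $\Lambda=\sum_i\Lambda^i(u_i)$ and
$$
\tilde K_r(\tilde\Lambda)-K_r(\Lambda)=A_1(u_1)+A_2(u_2)+B_r(u_3),\qquad r=k,k+1. \tag{A.9}
$$
For $i=1,2$, differentiate in $u_i$ and invert $D\tilde\Lambda^i$. This gives $\tilde m_r=T_i(u_i)(m_r)$, where $T_i(u_i)$ is an affine map that does not depend on $r$.

Varying $u_3$ shows that $T_1(u_1)=T_2(u_2)$ on $H$. Their common restriction is therefore a fixed map $T$.

The observed hazards give $(Tm_{r(j)})_j=Y_j(u_3)m_{r(j),j}$. Varying $u_1$ shows that $(Tm)_j=Y_j(u_3)m_j$ throughout $H$. Thus each $Y_j$ is constant, and $T$ is a rescaling. After rescaling the second model, we have $\tilde m_k(\tilde\Lambda)=m_k(\Lambda)$ near $h^*$. In particular, $\tilde H=H$.

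The derivative of (A.9) in $u_1$ now reads
$$(D\Lambda^1-D\tilde\Lambda^1)^\top m_k=\nabla A_1(u_1).$$
Varying $u_2$ shows that the columns of $D\Lambda^1-D\tilde\Lambda^1$ lie in $W^\perp$. Exponential tilting in such a direction does not change a probability law carried by $H$. Varying $u_1$ therefore gives
$$\tilde m_k(\tilde\Lambda(h^*)+z)=m_k(\Lambda(h^*)+z)$$
for all $z$ near zero. Integrating in $z$ shows that the posteriors at $h^*$ have the same Laplace transform near zero. Lemma A1 completes the proof. ∎

## D Estimation

**Proof of Theorem 3.** Boxes form a Vapnik–Chervonenkis class, so the distance (4) between the fitted and true laws is $O_P(n^{-1/2})$. It remains to prove a deterministic bound.

Let a second model in $\mathcal M$ be within a small distance $\epsilon$ of the truth. We show that its error is $O(\omega)$, where
$$\omega=\epsilon^{1-\kappa}\ \text{ in case (a)},\qquad \omega=\epsilon^{c/\log\log(1/\epsilon)}\ \text{ in case (b)}.$$
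Constants may depend on the truth and on $\mathcal M$, but not on the second model.

Write $f\approx\tilde f$ if $\|f-\tilde f\|_{C^\nu}=O(\epsilon^{1-\kappa})$ for every $\nu$ and every $\kappa>0$. This relation is preserved by differentiation, and by multiplication or composition with functions whose derivatives of each order are uniformly bounded.

**Step 1: observed densities.** Put $f=q_e-\tilde q_e$ on $\Delta_k$. All its derivatives are uniformly bounded. The Gagliardo–Nirenberg interpolation inequality therefore gives $\|f\|_{C^\nu}\le C\|f\|_2^{1-\kappa}$ for every $\nu$ and $\kappa\in(0,1)$.

Extend $f$ to $[0,\tau]^{k+1}$ with comparable $C^{k+1}$ norm. Integrate this extension by parts, once in each variable, against the signed measure $f1_{\Delta_k}dh$. That measure has mass at most $\epsilon$ in absolute value on every box, so
$$\|f\|_2^2\le C\epsilon\|f\|_{C^{k+1}}\le C\epsilon\|f\|_2^{1-\kappa}.$$
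Hence $q_e\approx\tilde q_e$. Moreover,
$$p(h)=q_S(s_1,\dots,s_k)-\sum_e\int_{s_k}^t q_e(s_1,\dots,s_k,s)\,ds,$$
where for $k=0$ the first term is $1$ and $s_0=0$. Since $p$ is uniformly bounded below, $\log p\approx\log\tilde p$ and $\lambda_e\approx\tilde\lambda_e$.

**Step 2: the posterior.** By (3), the Jacobians $D\phi$ and $D\psi$ have uniformly bounded inverses on fixed small boxes. Equations (A.3)–(A.5) hold with $\approx$ in place of equality.

In the comparison leading to (A.6), differentiate in $x$ and invert $\Sigma_r$. This gives $M\approx\operatorname{diag}(Y_j)$, and then both parts of (A.6) hold with $\approx$. For $i\ne j$,
$$\partial_i(1/Y_j)\approx\partial_j\partial_i\psi_j\approx0.$$
We may therefore freeze the other coordinates in $Y_j$, and (A.7) holds with $\approx$ as a relation in $(x,z)$.

Evaluate (A.7) and its $x_j$ derivative at $x^*$. It follows that $f=Y_j(\cdot-x_j^*)$ and $f'$ are each $\approx$ an element of the fixed finite-dimensional space
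$$\mathcal E=\operatorname{span}\{L,\partial_1L,\dots,\partial_dL\}/\partial_jL.$$
For a fixed linear map on a finite-dimensional space, the distance of a vector from the kernel is at most a constant times the norm of its image. We apply this fact twice, shrinking $Z$ so that its closure lies in the domain.

First, the map on $\mathcal E$ given by the derivatives $(\partial_i)_{i\ne j}$ has kernel $\mathcal Y$. Thus $f\approx f_0$ and $f'\approx f_1$ for some $f_0,f_1\in\mathcal Y$.

Second, consider the map sending an element of $\mathcal Y$ to its derivative modulo $\mathcal Y$. By Lemma A2(i) and (iii), its kernel consists of the constants. Since $f_0'\approx f_1$, the function $f$ is $\approx$ a constant.

Step 4 of Appendix B.3 now gives (A.8) with $\approx$, on a fixed box around zero. Both $Q$ and $Q^{-1}$ are uniformly bounded. Rescale the second model by $Q$.

**Step 3: extrapolation.** The signed measure $\sigma=\Pi_{h^*}-\tilde\Pi_{h^*}$ is carried by a fixed cube $[1/R,R]^d$. Its Laplace transform $G$ is entire, and is bounded by $\delta=C\epsilon^{1-\kappa}$ on a real box around zero.

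On any fixed complex polydisc containing that box, the Taylor polynomial of $G$ of degree $l$ has error at most $C^l/l!$. By Bernstein's polynomial growth inequality, applied in each variable, the maximum of this polynomial on the polydisc is at most $C^l$ times its maximum on the box. Hence, after enlarging $C$,
$$|G|\le C^l(\delta+1/l!)$$
on the polydisc. Take the least $l$ with $l!\ge1/\delta$, so that $C^l=\delta^{-o(1)}$. Since $\kappa$ was arbitrary, Cauchy's estimates give
$$
\Big|\int\zeta^\beta e^{-\langle z,\zeta\rangle}d\sigma\Big|\le C\,\beta!\,\epsilon^{1-\kappa} \tag{A.10}
$$
for every $\kappa>0$, uniformly over multi-indices $\beta$ and over $z$ in a bounded set.

We claim that, for each fixed $\beta$,
$$
\int w_k^{-1}\zeta^\beta e^{-\langle z,\zeta\rangle}d\sigma=O(\omega). \tag{A.11}
$$
In case (a), $w_k=1$, so this is (A.10).

In case (b), truncate the series $1/\zeta_j=R^{-1}\sum_{i\ge0}(1-\zeta_j/R)^i$ after $l$ terms. This approximates $1/w_k$ on the cube to within $Ce^{-cl}$, by a polynomial of degree at most $kl$ whose coefficients have absolute sum at most $C^l$. By (A.10), the left side of (A.11) is bounded in absolute value by
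$$Ce^{-cl}+C^l(kl+|\beta|)!\,\epsilon^{1/2}.$$
Taking $l$ to be a sufficiently small multiple of $\log(1/\epsilon)/\log\log(1/\epsilon)$ proves the claim.

**Step 4: the model and the FICE.** Put $\xi=\Lambda(h^*)-\tilde\Lambda(h^*)$, which is bounded. By (A.11) and the definition of the posteriors,
$$
\int\zeta^\beta e^{-\langle z,\zeta\rangle}d\tilde\mu=a\int\zeta^\beta e^{-\langle z+\xi,\zeta\rangle}d\mu+O(\omega), \tag{A.12}
$$
where $a=\tilde L_k(\tilde\Lambda(h^*))/L_k(\Lambda(h^*))$ is bounded away from zero and infinity. Thus $\tilde m_i(z)=m_i(z+\xi)+O(\omega)$ on bounded sets, for all $i\le N$.

Along $h^*$, the function $\tilde\Lambda+\xi$ solves (A.1) up to $O(\omega)$ and ends at $\Lambda(h^*)$. Gronwall's inequality, applied backward, gives $\xi=O(\omega)$. Taking $z=0$ and $|\beta|\le1$ in (A.12) then gives $a=1+O(\omega)$ and, by the unit means, $Q=I+O(\omega)$.

Undoing the rescaling, (A.12) holds with $a=1$ and $\xi=0$. Gronwall's inequality, now applied forward, and (2) give $\tilde\Lambda=\Lambda+O(\omega)$ and $\tilde b=b+O(\omega)$ uniformly over all histories.

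The correlation $\rho$ is a smooth function of the first two moments, since Assumption 3 makes the variances positive. The numerator and denominator of (1) are finite sums of integrals over pairs of histories $h,h'$. Their integrands are products of bounded baseline factors and terms of the form
$$\int\zeta^\beta e^{-\langle\Lambda(h)+\Lambda(h'),\zeta\rangle}d\mu,\qquad |\beta|\le2N+2,$$
with switching omitted from $\Lambda$ if the regime prevents it. The denominator is uniformly bounded below. Both $\rho$ and the FICE therefore have error $O(\omega)$, uniformly in $t\le1$. Taking $\epsilon=O_P(n^{-1/2})$ completes the proof. ∎
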